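# ESTIMATION OF DRIFTING COMPONENT DENSITIES AND THEIR DERIVATIVES FROM MIXTURES WITH ROUGH MIXING PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We let the components of a mixture drift, with Hölder smoothness $\beta$, along the variable that drives the known mixing proportions. For Hölder densities of known smoothness, any weight function and any known design, we find the order of the minimax $L_p$ risk, $1\le p\le\infty$, for the $d$-th derivatives of the components. A linear estimator attains it. For a uniform design and two components, consistent estimation is possible if and only if the mixing proportion is $\beta$-smooth on no interval. In that setting, for noninteger $\beta$, the rate is determined by the soft-thresholded wavelet coefficients of the proportion. For a uniform design and proportions driven by fractional Brownian motions of index $\alpha$, the risk stays away from zero, decays logarithmically or decays polynomially according as $\beta<\alpha$, $\beta=\alpha$ or $\beta>\alpha$.

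**Key words** Derivatives of a density, varying mixing proportions, drifting components, minimax risk, wavelets, fractional Brownian motion.

## 1. Introduction

In a mixture with varying mixing proportions, the $i$-th observation has density $\sum_k w_k(i)f_k(x)$, where the proportions are known and the components are not. Proportions often vary because observations are made at different times. The model then requires time to change the composition of the population and to leave each subpopulation untouched. We ask what can be estimated when time changes both.

Let $(T_i,X_i)$, $1\le i\le N$, be independent pairs in $[0,1]^2$. Given $T_i=t$, suppose that $X_i$ has density

$$\sum_{k=1}^M w_k(t)f_k(x,t). \tag{1.1}$$

Here $M\ge2$, and $w=(w_1,\dots,w_M)$ is a known Borel function with $w_k\ge0$ and $\sum_kw_k=1$. The laws of the $T_i$ are known, and their average is denoted by $\nu$. Fixed times $T_i=i/N$ are allowed. We call the design *uniform* if $\nu$ is Lebesgue measure.

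Smoothness of the drift does not by itself make the problem solvable. If $M=2$ and $w_1(t)=t$, then adding $(1-t)\zeta(x)$ to $f_1$ and $-t\zeta(x)$ to $f_2$ does not change (1.1).

For components that do not drift, Maiboroda [12] estimated the distribution functions and Pokhyl'ko [16] the densities. Prakasa Rao [17] constructed wavelet linear estimators of the derivatives and bounded their $L_2$ and $L_\infty$ losses. Yu *et al.* [20] used smoothed likelihood, and Fan *et al.* [6] obtained minimax rates with unknown proportions. Mazzetto and Upfal [13] allowed drift in a single population. The theory of varying coefficient models (cf. Fan and Zhang [7]) needs regressors with a nonsingular second moment matrix given $T$. In (1.1) that matrix has rank one.

The idea that a regressor can be told apart from a smooth nuisance by its irregularity is known. It appears in partial spline models (Rice [18]), regression discontinuity (Hahn *et al.* [9]) and spatial confounding (Paciorek [15]). The closest result known to us is that of Datta and Stein [3], who study when a constant slope between Gaussian random fields is consistently estimable. We know of no minimax result for (1.1).

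We determine the order of the minimax risk over Hölder classes for every $M$, $w$ and $\nu$ (Theorem 5.1). For uniform designs we then characterize consistency (Corollary 5.1), give a wavelet formula when $M=2$ and $\beta$ is not an integer (Theorem 6.1), and compute the rates for fractional Brownian proportions (Theorem 6.2).

Our weights come from the optimal recovery construction of Donoho [5], and the partition of Section 3 is a stopping-time partition in the manner of Birman and Solomjak [2]. The use of two scales in Theorem 6.2 has an analogue in the work of Kennedy *et al.* [10] on treatment effects.

## 2. Preliminaries on Hölder Spaces and Wavelets

For $\gamma>0$, let $m$ be the largest integer smaller than $\gamma$. For a function $g$ on an interval $J$, put

$$[g]_{\gamma,J}=\sup_{u\ne v}\frac{|g^{(m)}(u)-g^{(m)}(v)|}{|u-v|^{\gamma-m}},\qquad \|g\|_{\gamma,J}=\max\Big\{\max_{0\le i\le m}|J|^i\sup_J|g^{(i)}|,\ |J|^\gamma[g]_{\gamma,J}\Big\}.$$

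This is the norm of $C^\gamma(J)$ after $J$ is rescaled to unit length. We omit $J$ when $J=[0,1]$. On $R^M$, $|\cdot|$ is the maximum norm and $\langle\cdot,\cdot\rangle$ is the usual inner product. Hölder balls are compact in the uniform norm, and the following standard facts hold.

(H1) $\|g\|_{\gamma,J}\le C(\sup_J|g|+|J|^\gamma[g]_{\gamma,J})$.

(H2) The norm of a product is at most $C$ times the product of the norms. If $\|g\|_{\gamma,J}\le A$ and $\inf_J|g|\ge1/A$ for a scalar $g$, then $\|1/g\|_{\gamma,J}\le C(A)$.

(H3) If $J'\subset J$ and $t\in\bar J'$, then $\|g\|_{\gamma,J'}\le\|g\|_{\gamma,J}$ and $\|g-g(t)\|_{\gamma,J'}\le(|J'|/|J|)^{\gamma\wedge1}\|g\|_{\gamma,J}$.

Fix $s,\beta>0$, $L>1$, an integer $0\le d<s$ and $1\le p\le\infty$. Let $\mathcal F$ consist of all $f=(f_1,\dots,f_M)$ such that, for all $k,x,t$, the function $f_k(\cdot,t)$ is a density on $[0,1]$ and

$$\|f_k(\cdot,t)\|_s\le L,\qquad \|f_k(x,\cdot)\|_\beta\le L.$$

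The minimax risk is

$$R_N=\inf_{\hat f}\sup_{f\in\mathcal F}E\max_k\|\hat f_k-\partial_x^df_k\|_{L_p([0,1]^2)}.$$

Put $\lambda(r)=\ell_N=1$ if $p<\infty$. Put $\lambda(r)=\log(e/r)$ and $\ell_N=\log N$ if $p=\infty$.

Let $\phi,\psi\in C^n$, with $n>\beta$, be a Daubechies scaling function and wavelet, with $\psi$ orthogonal to polynomials of degree at most $n$ (cf. [4]). For $Q=[i2^{-j},(i+1)2^{-j})$ let $\psi_Q(t)=2^{j/2}\psi(2^jt-i)$. Write $Q\prec J$ if the support of $\psi_Q$ lies in $\bar J$, and put

$$\tau(Q,J)=|Q|^{1/2}(|Q|/|J|)^\beta .$$

We use two facts (cf. Meyer [14]).

(W1) If $Q\prec J$, then $|\int u\psi_Q|\le C\tau(Q,J)\|u\|_{\beta,J}$.

(W2) Let $u=\sum_{Q\prec J}u_Q\psi_Q$, where $|u_Q|\le\kappa_j\tau(Q,J)$ for $|Q|=2^{-j}$ and $0\le\kappa_j\le1$. Then $\|u\|_{\beta,J}\le C\sum_j\kappa_j$. If $\beta$ is not an integer, then also $\|u\|_{\beta,J}\le C$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $M,s,\beta,d,L,p$ and the wavelet.

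## 3. Separation of the Mixing Proportions

**Definition 3.1.** The *separation* of $w$ on an interval $J\subset[0,1]$ is

$$\sigma(J)=\inf\Big\{\int_J\langle w,g\rangle^2d\nu:\ g:J\to R^M,\ \|g\|_{\beta,J}\le2,\ g_k\equiv1\text{ for some }k\Big\}.$$

In [17] the risk is governed by the distance of one proportion from the linear span of the others. In $\sigma(J)$ the coefficients of that span may drift. The infimum is attained, $\sigma(J)\le\nu(J)\le1$, and $\sigma(J')\le\sigma(J)$ for $J'\subset J$.

Dyadic intervals in $[0,1]$ are taken half-open, except at the point 1.

**Definition 3.2.** A dyadic interval $J$ is *unresolved* if

$$Nr^{2+1/s}\sigma(J)\le\lambda(r),\qquad\text{where } r=|J|^\beta. \tag{3.1}$$

Dyadic subintervals of an unresolved interval are unresolved, and so are all sufficiently short dyadic intervals. Hence the maximal unresolved intervals form a finite partition $\mathcal P$ of $[0,1]$. Let $\Delta(t)$ be the length of the member of $\mathcal P$ that contains $t$.

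**Lemma 3.1.** *Suppose $\|g\|_{\beta,J}\le A$ and $\sup_J|g|\ge1/A$. Then $J$ contains a dyadic interval $J'$ with $|J'|\ge c(A)|J|$ and $\sigma(J')\le4A^2\int_J\langle w,g\rangle^2d\nu$.*

*Proof:* Choose $t_0\in\bar J$ and $k$ with $|g_k(t_0)|=|g(t_0)|\ge1/A$. By (H3), $|g_k|\ge1/(2A)$ on a subinterval $J_0$ adjoining $t_0$, of length $c(A)|J|$. By (H2), $\tilde g=g/g_k$ satisfies $\|\tilde g\|_{\beta,J_0}\le C(A)$.

Since $|\tilde g(t_0)|=1$, (H3) gives $\|\tilde g\|_{\beta,J_1}\le2$ on an interval $J_1\subset J_0$ of comparable length. Take a dyadic $J'\subset J_1$ with $|J'|\ge|J_1|/8$, and use $\tilde g$ in Definition 3.1. □

**Lemma 3.2.** *Let $A\ge1$ and $0<r\le1$. If $J$ is dyadic, $|J|\ge r^{1/\beta}/A$ and $Nr^{2+1/s}\sigma(J)\le A\lambda(r)$, then $\Delta\ge c(A)r^{1/\beta}$ on $J$.*

*Proof:* Put $\epsilon=\min(A^{-1},A^{-1/(2\beta)})$. Cut $J$ into dyadic intervals $J'$ with $\epsilon r^{1/\beta}/2<|J'|\le\epsilon r^{1/\beta}$. For $r'=|J'|^\beta$,

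$$N(r')^{2+1/s}\sigma(J')\le\epsilon^{2\beta}A\lambda(r)\le\lambda(r').$$

So each $J'$ is unresolved. □

## 4. Estimation of the $d$-th Derivative of a Drifting Component Density

Let $\mathcal G=\{g:[0,1]\to R^M,\ \|g\|_\beta\le1\}$ and $\mathcal E(g)=\int\langle w,g\rangle^2d\nu$.

For $r\in\{1,\frac12,\frac14,\dots\}$ put $h=r^{1/s}$, and cut the time axis into $\lceil r^{-1/(\beta\wedge1)}\rceil$ equal cells. Let $t_r$ be the left end point of the cell containing $t$. Call $r$ *attainable at $t$* if

$$|g(t_r)|\le r\quad\text{for every } g\in\mathcal G\text{ with } Nh\,\mathcal E(g)\le\lambda(r). \tag{4.1}$$

The value $r=1$ is attainable. The choice $g=(1,0,\dots,0)$ shows that no $r<1$ with $Nh\le1$ is attainable. So there is a smallest attainable value $r(t)$, and it is a step function of $t$.

Fix $t$ and $k$, and let $r=r(t)$ and $\mu=\lambda(r)/(Nhr)$. Let $g^*$ minimize

$$\frac{\mathcal E(g)}{2\mu}-g_k(t_r)$$

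over $\mathcal G$, with one choice made for each triple $(r,t_r,k)$. Define the weight function

$$a=\langle w,g^*\rangle/\mu. \tag{4.2}$$

Cut the $x$-axis into $\lceil1/h\rceil$ equal cells $B$, so that $h/2\le|B|\le h$. Let $\varphi_{B,m}$, $0\le m<s$, be the Legendre polynomials on $B$, normalized by $\int\varphi_{B,m}^2=|B|$ and set to zero outside $B$. These are the scaling functions of the multiwavelets of Alpert [1]. For $x\in B$ define

$$\hat f_k(x,t)=\sum_m\hat\theta_{k,B,m}\,\varphi^{(d)}_{B,m}(x),\qquad \hat\theta_{k,B,m}=\frac1{N|B|}\sum_{i=1}^Na(T_i)\varphi_{B,m}(X_i). \tag{4.3}$$

Like the estimator in [17], this is a weighted projection estimator. The weights and the resolution now depend on $t$.

## 5. Properties of the Estimator

**Lemma 5.1.** *With $\lambda=\lambda(r)$, the function (4.2) satisfies*

$$\sup_{g\in\mathcal G}\Big|\int a\langle w,g\rangle d\nu-g_k(t_r)\Big|\le r,\qquad\int a^2d\nu\le\frac{r^2Nh}{\lambda},\qquad|a|\le\frac{rNh}{\lambda}.$$

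*Proof:* The first order condition at $g^*$ reads

$$g_k(t_r)-\int a\langle w,g\rangle d\nu\le g_k^*(t_r)-\mathcal E(g^*)/\mu,\qquad g\in\mathcal G. \tag{5.1}$$

Taking $g=0$ gives $\mathcal E(g^*)\le\mu g_k^*(t_r)$. Suppose $g_k^*(t_r)=\kappa r$ with $\kappa>1$. Then $g=g^*/\sqrt\kappa$ has $\mathcal E(g)\le\mu r=\lambda/(Nh)$ and $g_k(t_r)>r$, which contradicts (4.1). Hence $g_k^*(t_r)\le r$.

The first claim now follows from (5.1) and the symmetry of $\mathcal G$. The others follow from $\int a^2d\nu=\mathcal E(g^*)/\mu^2\le r/\mu$ and $|a|\le1/\mu$. □

**Lemma 5.2.** *For every $f\in\mathcal F$,*

$$E\max_k\|\hat f_k-\partial_x^df_k\|_p\le C\|r(\cdot)^{1-d/s}\|_p.$$

*Proof:* Fix $t,B,m$, and put $\theta_l(u)=|B|^{-1}\int f_l(x,u)\varphi_{B,m}(x)dx$ for $1\le l\le M$. Then $\theta/L\in\mathcal G$ and $E\hat\theta_{k,B,m}=\int a\langle w,\theta\rangle d\nu$. By Lemma 5.1 and $|t-t_r|^{\beta\wedge1}\le r$,

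$$|E\hat\theta_{k,B,m}-\theta_k(t)|\le2Lr.$$

The density (1.1) is at most $L$. So Lemma 5.1 also shows that $\hat\theta_{k,B,m}$ has variance at most $2Lr^2/\lambda$ and independent summands bounded by $Cr/\lambda$. Bernstein's inequality gives

$$P(|\hat\theta_{k,B,m}-E\hat\theta_{k,B,m}|>Cry)\le2e^{-\lambda y},\qquad y\ge1. \tag{5.2}$$

By Taylor's formula, the $d$-th derivative of the polynomial projection of $f_k(\cdot,t)$ on $B$ is within $Ch^{s-d}$ of $\partial_x^df_k$. Also $|\varphi_{B,m}^{(d)}|\le Ch^{-d}$. Therefore, for $x\in B$,

$$|\hat f_k(x,t)-\partial_x^df_k(x,t)|\le Cr^{1-d/s}\Big(1+r^{-1}\max_m|\hat\theta_{k,B,m}-E\hat\theta_{k,B,m}|\Big).$$

For $p<\infty$, take $p$-th moments using (5.2) and integrate.

For $p=\infty$, at most $Cr^{-C}$ statistics are used with a given value of $r$. Since $\lambda=\log(e/r)$, (5.2) shows that their largest deviation has expectation at most $Cr$. Now sum the geometric series over $r\le\max_tr(t)$. □

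**Lemma 5.3.** $\|r(\cdot)^{1-d/s}\|_p\le C\|\Delta^{\beta(1-d/s)}\|_p$.

*Proof:* Suppose $r(t)=2r$. Since $r$ is not attainable at $t$, there is $g\in\mathcal G$ with $|g(t_r)|>r$ and $Nr^{1/s}\mathcal E(g)\le\lambda(r)$.

Put $I_\rho=[t_r-\rho,t_r+\rho]\cap[0,1]$. Let $\rho$ be the largest number in $(0,1]$ with $\max_{I_\rho}|g|\ge\rho^\beta$. Then $\rho\ge r^{1/\beta}$. Moreover $\max_{I_\rho}|g|=\rho^\beta$, by continuity if $\rho<1$ and because $|g|\le1$ if $\rho=1$.

By (H1), $\|\rho^{-\beta}g\|_{\beta,I_\rho}\le C$. Lemma 3.1 gives a dyadic $J\subset I_\rho$ with

$$|J|\ge c\rho,\qquad\sigma(J)\le C\rho^{-2\beta}\mathcal E(g)\le Cr^{-2}\mathcal E(g).$$

By Lemma 3.2, $J$ lies in $U_r=\{\Delta^\beta\ge c_1r\}$ for a constant $c_1>0$. This settles the case $p=\infty$.

Since $|t-t_r|\le\rho$, the set $U_r$ fills a fixed fraction of $[t-2\rho,t+2\rho]$. The weak type inequality for the Hardy–Littlewood maximal function gives $|\{t:r(t)=2r\}|\le C|U_r|$. With $q=p(1-d/s)$ we obtain

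$$\int r(t)^qdt\le C\sum_rr^q|U_r|\le C\int\Delta(t)^{\beta q}dt.\qquad□$$

**Theorem 5.1.** *For every $N$, every $w$ and every design,*

$$R_N\asymp\|\Delta^{\beta(1-d/s)}\|_{L_p[0,1]},$$

*and the estimator (4.3) attains this order. The constants do not depend on $N$, $w$ or the design.*

*Proof:* The upper bound follows from Lemmas 5.2 and 5.3.

For the lower bound, fix nonzero $C^\infty$ functions $\chi,\zeta$ with compact support in $(0,1)$ and $\int\zeta=0$. Let $\chi_J$ and $\zeta_B$ be their affine transplants to intervals $J$ and $B$. For $J\in\mathcal P$ put $r_J=|J|^\beta$. Let $g^J$ attain $\sigma(J)$, with $g^J_{k(J)}\equiv1$. Cut the $x$-axis into $n_J=\lceil2r_J^{-1/s}\rceil$ equal cells $B$. For $\omega_{J,B}\in\{0,1\}$ define

$$f^\omega_k(x,t)=1+\eta\sum_{J\in\mathcal P}\sum_B\omega_{J,B}\,r_J\,\zeta_B(x)\chi_J(t)g^J_k(t).$$

The summands have disjoint supports, $r_J|B|^{-s}\le C$ and $r_J|J|^{-\beta}=1$. Hence, for a small constant $\eta$, all $f^\omega$ belong to $\mathcal F$ and satisfy $f^\omega_k\ge1/2$.

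Suppose $\omega$ and $\omega'$ differ only at $(J,B)$. Bounding Kullback divergences by $\chi^2$ divergences and using (3.1), we find that the divergence between the two laws of the sample is at most

$$C\eta^2Nr_J^2|B|\,\sigma(J)\le C\eta^2\lambda(r_J). \tag{5.3}$$

Let $p<\infty$. The two functions $\partial_x^df_{k(J)}$ are at distance at least $2\pi_{J,B}^{1/p}$ in $L_p(B\times J)$, where $\pi_{J,B}=c|J||B|r_J^{p(1-d/s)}$. Given any estimator, let $\hat\omega_{J,B}$ select the nearer of the two. Its loss is then at least $(Y/M)^{1/p}$, where

$$Y=\sum_{J,B}\pi_{J,B}1\{\hat\omega_{J,B}\ne\omega_{J,B}\}\le\Pi:=\sum_{J,B}\pi_{J,B}.$$

Take $\omega$ uniformly distributed. For small $\eta$, (5.3) and Pinsker's inequality show that each error has probability at least $1/4$. Thus

$$EY^{1/p}\ge\Pi^{1/p-1}EY\ge\Pi^{1/p}/4.$$

Since $\Pi=c\int\Delta^{p\beta(1-d/s)}$, the bound follows.

Let $p=\infty$, and take a longest $J\in\mathcal P$. Use $\omega=0$ and the $n_J\ge2$ vectors that have a single 1, located in $J$. The corresponding derivatives are pairwise at distance at least $cr_J^{1-d/s}$. For small $\eta$, (5.3) is at most $\frac1{10}\log n_J$. Under these two conditions, Theorem 2.5 of Tsybakov [19] bounds the risk below by a constant multiple of that distance. □

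**Corollary 5.1.** *Let $w$ be fixed and let the design be uniform for every $N$. If there are an interval $J$ and a nonzero $g\in C^\beta(J)$ with $\langle w,g\rangle=0$ almost everywhere on $J$, then $\inf_NR_N>0$. Otherwise $R_N\to0$. For $M=2$, $R_N\to0$ if and only if there is no interval on which $w_1$ agrees almost everywhere with a $C^\beta$ function.*

*Proof:* If such a $g$ exists, Lemma 3.1 gives a dyadic $J'$ with $\sigma(J')=0$. This interval is unresolved for every $N$. If no such $g$ exists, then $\sigma(J)>0$ for all dyadic $J$, because the infimum is attained. Hence $\max\Delta\to0$.

Let $M=2$. If $w_1=u\in C^\beta(J)$ almost everywhere, take $g=(1-u,-u)$. Conversely, suppose $\langle w,g\rangle=0$ almost everywhere and $g(t_0)\ne0$. Then $g_1(t_0)\ne g_2(t_0)$, since otherwise $\langle w,g\rangle$ would stay away from zero near $t_0$. So $w_1=g_2/(g_2-g_1)$ almost everywhere near $t_0$. □

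**Remark 5.1.** Let the design be uniform, $M=2$ and $N\ge2$. Suppose $w_1$ is constant on each of $K=2^j$ equal batches, and neighbouring values differ by at least $\kappa>0$. Then, with constants depending also on $\kappa$,

$$R_N\asymp K^{-\beta(1-d/s)}+(\ell_N/N)^{\frac{1-d/s}{2+1/s+1/\beta}}.$$

Indeed, $\sigma(J)=0$ for dyadic $J$ with $|J|\le1/K$. For a constant vector $g$ with one coordinate equal to 1, $|\langle w,g\rangle|\ge\kappa/4$ on one of any two neighbouring batches. By (H3), $\sigma(J)\asymp|J|$ when $|J|\ge C/K$, and Theorem 5.1 applies.

The second term is the usual rate for one drifting population. With enough batches, mixing therefore costs only a constant factor.

## 6. The Rate in Terms of the Wavelet Coefficients of the Proportions

In this section the design is uniform, except in Remark 6.1. Put $b_Q=\int w_1\psi_Q$ for $Q\prec[0,1]$. For numbers $0\le\kappa_j\le1$ define

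$$S_\kappa(J)=\sum_j\ \sum_{Q\prec J,\ |Q|=2^{-j}}\big(|b_Q|-\kappa_j\tau(Q,J)\big)_+^2 .$$

Write $S(J)$ when all $\kappa_j=1$. By (W1), $\tau(Q,J)$ is the order of the largest coefficient that a function with $\|u\|_{\beta,J}\le1$ can have. Thus $S(J)$ measures the part of $w_1$ that drift cannot imitate.

**Lemma 6.1.** *Let $J$ be dyadic.*

*(a) Suppose that $\beta$ is not an integer, or that $\sum_j\kappa_j\le C$. For any $M$, there is a dyadic $J'\subset J$ with $|J'|\ge c|J|$ and $\sigma(J')\le CS_\kappa(J)$.*

*(b) If $M=2$, there is a dyadic $J'\subset J$ with $|J'|\ge c|J|$ and $S(J')\le C\sigma(J)$.*

*Proof:* (a) Let $J^\circ$ be the middle third of $J$. Choose $2^{-j_0}\asymp|J|$ so small that $Q\prec J$ whenever $|Q|\le2^{-j_0}$ and the support of $\psi_Q$ meets $J^\circ$. Let $u_Q$ be $b_Q$ truncated at $\pm\kappa_j\tau(Q,J)$. Put

$$u=P_{j_0}(w_11_J)+\sum_{Q\prec J,\ |Q|\le2^{-j_0}}u_Q\psi_Q,$$

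where $P_{j_0}$ is the projection on the scaling functions of level $j_0$. Since $|w_1|\le1$, the first term has $\|\cdot\|_{\beta,J}$-norm at most $C$. By (W2), so does the second.

On $J^\circ$ we have $w_1-u=\sum(b_Q-u_Q)\psi_Q$, with the same range of summation. Hence $\int_{J^\circ}(w_1-u)^2\le S_\kappa(J)$. The function $g=(1-u,-u,\dots,-u)$ satisfies $|g|\ge1/2$ and $\langle w,g\rangle=w_1-u$. Apply Lemma 3.1 on $J^\circ$.

(b) Let $g$ attain $\sigma(J)$ and put $v=g_1-g_2$, so that $\langle w,g\rangle=g_2+vw_1$. By (H3), $v$ oscillates by at most $1/8$ on a dyadic $J_0\subset J$ with $|J_0|\ge c|J|$.

Suppose $|v|\le1/4$ somewhere on $J_0$. One coordinate of $g$ equals 1, so $\langle w,g\rangle\ge1-|v|\ge1/2$ on $J_0$. Then Bessel's inequality gives $S(J_0)\le|J_0|\le4\sigma(J)$.

Otherwise $u=-g_2/v$ satisfies $\|u\|_{\beta,J_0}\le C$ and $\int_{J_0}(w_1-u)^2\le16\sigma(J)$. Take a dyadic $J'\subset J_0$ with $|J'|/|J_0|$ a small constant. By (W1), $|\int u\psi_Q|\le\tau(Q,J')$ for all $Q\prec J'$. Hence

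$$S(J')\le\sum_{Q\prec J'}\Big(\int(w_1-u)\psi_Q\Big)^2\le16\sigma(J).\qquad□$$

**Theorem 6.1.** *Suppose that the design is uniform, $M=2$ and $\beta$ is not an integer. Let $\Delta_S(t)$ be the length of the longest dyadic interval $J\ni t$ such that*

$$N|J|^{\beta(2+1/s)}\sum_{Q\prec J}\Big(|b_Q|-|Q|^{1/2}(|Q|/|J|)^\beta\Big)_+^2\le\lambda(|J|^\beta).$$

*Then $R_N\asymp\|\Delta_S^{\beta(1-d/s)}\|_p$, uniformly in $N$ and $w$.*

*Proof:* Like $\sigma$, the function $S$ increases with $J$ and is at most 1. So Lemma 3.2 holds for $S$ and $\Delta_S$. By that lemma and Lemma 6.1(b), each $J\in\mathcal P$ contains an interval of length at least $c|J|$ on which $\Delta_S\ge c|J|$. Hence

$$\|\Delta^{\beta(1-d/s)}\|_p\le C\|\Delta_S^{\beta(1-d/s)}\|_p.$$

Lemma 6.1(a) gives the reverse inequality in the same way. Now apply Theorem 5.1. □

We next let $M$ be arbitrary. Let $Z_1,\dots,Z_M$ be independent standard fractional Brownian motions of index $\alpha\in(0,1)$, and put

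$$w_k(t)=e^{Z_k(t)}\Big/\sum_{l=1}^Me^{Z_l(t)}. \tag{6.1}$$

The path $Z$ is held fixed when risks are computed. From now on, constants may also depend on $\alpha$ and on the path. Put $\xi_Q=|Q|^{-\alpha-1/2}\int Z\psi_Q\in R^M$ for $Q\prec[0,1]$.

**Lemma 6.2.** *Fix $q\ge2$ and $\epsilon\in(0,1)$. Almost surely the following hold for all large $j$. Here $\delta=2^{-j}$, $Q$ ranges over intervals of length $\delta$, $I$ is any dyadic interval and $z\in R^M$ is arbitrary.*

*(G1) $\max_Q|\xi_Q|\le C\sqrt j$ and $\delta\sum_Q|\xi_Q|^q\le C_q$.*

*(G2) If $|I|\ge\delta^{1-\epsilon}$, then $c|z|^2\le\delta|I|^{-1}\sum_{Q\prec I}\langle z,\xi_Q\rangle^2\le C|z|^2$.*

*(G3) If $|I|\ge j^{-1/\alpha}$, then $\max_{Q\prec I}|\langle z,\xi_Q\rangle|\ge c|z|\sqrt j$.*

*Proof:* For a Euclidean unit vector $z$, the variables $\langle z,\xi_Q\rangle$ of one level are part of a centred stationary Gaussian sequence (cf. Flandrin [8]). Its spectral density does not depend on $j$ or $z$, and is a multiple of

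$$\sum_{l\in\mathbb Z}|\hat\psi(\theta+2\pi l)|^2|\theta+2\pi l|^{-2\alpha-1}.$$

This is bounded, since $\hat\psi(\theta)=O(\theta^2)$ at zero and $\sum_l|\hat\psi(\theta+2\pi l)|^2$ is constant. So the covariance matrices have operator norm at most some $\Lambda$.

By Gaussian concentration (cf. [11]), an $\ell_q$ norm of such a vector, $2\le q\le\infty$, deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\Lambda)}$. Each claim will follow from this bound and the Borel–Cantelli lemma.

For (G1), the means of the $\ell_\infty$ and $\ell_q$ norms are $O(\sqrt j)$ and $O(\delta^{-1/q})$. Take $y$ of the same orders.

For (G2), there are at most $2/\delta$ intervals $I$, and each carries $n\asymp|I|/\delta\ge\delta^{-\epsilon}$ coefficients. Take $y=n^{1/4}$, and let $z$ run over the coordinate vectors and their normalized sums and differences. By polarization, the matrices $n^{-1}\sum_{Q\prec I}\xi_Q\xi_Q^T$ converge, uniformly in $I$, to a positive multiple of the identity.

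For (G3), the correlations tend to zero with the lag. So a fixed fraction of the $n$ variables have pairwise correlations at most $1/2$. Sudakov's inequality (cf. [11]) bounds their expected maximum below by $c\sqrt{\log n}\ge c'\sqrt j$. Thus (G3) fails for a given $z$ and $I$ with probability at most $2e^{-cj}$. There are $O(j^{1/\alpha})$ intervals, and by (G1) a fixed finite net of directions $z$ suffices. □

**Theorem 6.2.** *Let the design be uniform and let $w$ be given by (6.1). For almost every path, with constants depending on the path, the following hold as $N\to\infty$.*

*(i) If $\beta<\alpha$, then $R_N\asymp1$.*

*(ii) If $\beta=\alpha$, then $R_N\asymp(\log N)^{-(1-d/s)/2}$.*

*(iii) If $\beta>\alpha$, then*

$$R_N\asymp(\ell_N/N)^{(1-d/s)/D},\qquad D=2+\frac1s+\frac1\beta+\frac{2\alpha}{\beta-\alpha}.$$

*Proof:* The path is Hölder continuous of every order $\alpha'<\alpha$. In case (i), $w_1\in C^\beta$. Apply Corollary 5.1 with $g=(1-w_1,-w_1,\dots,-w_1)$, and note that $R_N\le L$. Now let $\beta\ge\alpha$.

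*Step 1: an expansion.* Let $\|g\|_{\beta,J}\le2$, $Q\prec J$ and $|Q|=\delta$. Let $t_Q$ be a point in the support of $\psi_Q$. Define $v(t)\in R^M$ by $v_k=w_k(g_k-\langle w,g\rangle)$. Taylor's formula for (6.1) gives, on that support,

$$\langle w,g\rangle=\langle w(t_Q),g\rangle+\langle v(t_Q),Z-Z(t_Q)\rangle+O\big(\delta^{2\alpha'}+\delta^{\alpha'}(\delta/|J|)^{\beta\wedge1}\big).$$

Suppose $\delta/|J|\le\delta^\epsilon$ for a fixed $\epsilon>0$. Take $\alpha'$ close to $\alpha$ and apply (W1) to the first term. Uniformly in $g$, $J$ and $Q$, as $\delta\to0$,

$$\delta^{-\alpha-1/2}\int\langle w,g\rangle\psi_Q=\langle v(t_Q),\xi_Q\rangle+O(\delta^{\beta-\alpha}|J|^{-\beta})+o(1). \tag{6.2}$$

Taking $g=(1,0,\dots,0)$ and $J=[0,1]$ shows that

$$|b_Q|\le C|Q|^{\alpha+1/2}(1+|\xi_Q|). \tag{6.3}$$

*Step 2: lower bounds for $\sigma$.* We claim that, for all short dyadic $J$,

$$\sigma(J)\ge c|J|^{1+2\alpha\beta/(\beta-\alpha)}\ \text{ if }\beta>\alpha,\qquad\sigma(J)\ge\exp(-C|J|^{-2\alpha})\ \text{ if }\beta=\alpha. \tag{6.4}$$

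Let $g$ attain $\sigma(J)$, and fix a small $\eta>0$. By (H3) and the continuity of $w$, there is a dyadic $I\subset J$, with $|I|\ge c(\eta)|J|$, on which $\langle w,g\rangle$ and $v$ oscillate by at most $\eta$. Pick $t_0\in I$.

If $|\langle w,g\rangle(t_0)|\ge1/2$, then $\sigma(J)\ge c|J|$ and (6.4) holds. Otherwise, since some $g_k\equiv1$, the vector $z=v(t_0)$ satisfies $|z|\ge\frac12\min_{k,t}w_k(t)>0$.

If $\beta>\alpha$, take the largest dyadic $\delta$ with $\delta^{\beta-\alpha}\le\eta|J|^\beta$. Then $|J|\asymp\delta^{1-\alpha/\beta}$, so (6.2) and (G2) apply with $\epsilon=\alpha/(2\beta)$. Bessel's inequality and the triangle inequality in $\ell_2$ give

$$\sigma(J)\ge\sum_{Q\prec I,\ |Q|=\delta}\Big(\int\langle w,g\rangle\psi_Q\Big)^2\ge|I|\,\delta^{2\alpha}\,(c-C\eta-o(1))^2,$$

where $c$ and $C$ do not depend on $\eta$. This proves the first bound.

If $\beta=\alpha$, take $j=\lceil\eta^{-2}|J|^{-2\alpha}\rceil$ and $\delta=2^{-j}$. By (G1) and (G3), the right side of (6.2) has modulus at least $(c-C\eta)\sqrt j-o(1)\ge1$ for some $Q\prec I$. Hence $\sigma(J)\ge\delta^{2\alpha+1}$, which proves the second bound.

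*Step 3: upper bounds for $\sigma$.* Let $\beta>\alpha$. Fix a dyadic length $\rho$, and put $\gamma=\beta-\alpha$ and $\delta=\rho^{\beta/\gamma}$. Let $\kappa_j=(2^j\delta)^{\gamma/2}$ if $2^j\delta\le1$, and $\kappa_j=0$ otherwise. Then $\sum_j\kappa_j\le C$. For $|J|=\rho$ and $|Q|=2^{-j}\ge\delta$,

$$\kappa_j\tau(Q,J)=|Q|^{\alpha+1/2}(2^j\delta)^{-\gamma/2}.$$

Choose $q$ with $(q-2)\gamma/2>2\alpha$. The inequality $(x-y)_+^2\le x^qy^{2-q}$, together with (6.3) and (G1), gives

$$\sum_{|J|=\rho}S_\kappa(J)\le C\sum_{2^j\delta\le1}2^{-2j\alpha}(2^j\delta)^{(q-2)\gamma/2}+C\sum_{2^j\delta>1}2^{-2j\alpha}\le C\delta^{2\alpha}.$$

So at least half of these $J$ satisfy $S_\kappa(J)\le C\rho\,\delta^{2\alpha}$. By Lemma 6.1(a), each of them contains a dyadic $J'$ with

$$|J'|\ge c\rho,\qquad\sigma(J')\le C\rho^{1+2\alpha\beta/(\beta-\alpha)}. \tag{6.5}$$

Let $\beta=\alpha$, which is not an integer. For $|J|=\rho$ we have $\tau(Q,J)=|Q|^{\alpha+1/2}\rho^{-\alpha}$. By (6.3) and (G1), only levels $j\ge c\rho^{-2\alpha}$ contribute to $S(J)$, and level $j$ contributes at most $Cj2^{-2j\alpha}$. So every such $J$ contains a dyadic $J'$ with

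$$|J'|\ge c\rho,\qquad\sigma(J')\le C\exp(-c\rho^{-2\alpha}). \tag{6.6}$$

*Step 4: conclusion.* Put $r_N=(\ell_N/N)^{1/D}$ in case (iii), and $r_N=(\log N)^{-1/2}$ in case (ii). By (6.4), no $J$ for which $|J|^\beta$ is a large constant multiple of $r_N$ is unresolved. Hence $\Delta^\beta\le Cr_N$ everywhere.

Now take $\rho^\beta$ to be a small constant multiple of $r_N$ in (6.5) or (6.6). Lemma 3.2 gives $\Delta^\beta\ge cr_N$ on a set of measure at least $c$. Theorem 5.1 completes the proof. □

**Remark 6.1.** If $\beta\ge1/2$, part (iii) also holds for the fixed times $T_i=i/N$. To see this, note that the proof uses only intervals with $|J|^\beta\asymp r_N$. These satisfy $N|J|\to\infty$. Replacing integrals by Riemann sums changes $\sigma(J)^{1/2}$ by at most

$$C\big(|J|^{1/2}N^{-\alpha'}+|J|^{1/2}(N|J|)^{-(\beta\wedge1)}+N^{-1/2}\big)\le C\big(|J|^{1/2}N^{-\alpha'}+N^{-1/2}\big).$$

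The square roots of the bounds in (6.4) and (6.5) are of order

$$|J|^{1/2}r_N^{\alpha/(\beta-\alpha)}\asymp N^{-1/2}\ell_N^{1/2}r_N^{-1-1/(2s)}.$$

This dominates $N^{-1/2}$. Since $(\beta-\alpha)D>2\beta\ge1$, it also dominates $|J|^{1/2}N^{-\alpha'}$ for $\alpha'$ close to $\alpha$.

**Remark 6.2.** In part (iii), the terms $2+1/s+1/\beta$ give the rate for one population, and $2\alpha/(\beta-\alpha)$ is the cost of mixing. Two time scales enter. The components are separated by fluctuations of $w$ at the scale $r_N^{1/(\beta-\alpha)}$, and these fluctuations are pooled over the much longer window $r_N^{1/\beta}$. For example, Brownian proportions and Lipschitz drift give $D=5+1/s$, whereas a linear trend in two proportions permits no consistent estimator.

**Remark 6.3.** The estimator (4.3) uses $s$, $\beta$, $w$ and $\nu$. Adaptation to unknown smoothness and the effect of errors in $w$ are not treated here.
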